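\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\A}{\mathcal A}
\newcommand{\NN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Null controllability of two heat equations whose coupling\\ of order one meets the control domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two heat equations in cascade on a smooth bounded connected domain, with one internal control and a coupling $p(x)\cdot\nabla+q(x)$. The field $p$ is Lipschitz and $q$ is bounded. On some ball of the control domain they are assumed smooth and not both zero. In the plane, unless the domain is a disc or an annulus, we prove that only finitely many modes are uncontrollable and that all data orthogonal to them can be driven to zero in any time. The Fattorini--Hautus test is then necessary and sufficient for null controllability. In dimension $d\ge3$ the same holds, for all such couplings at once, on an open and dense set of domains. On discs, annuli, balls and spherical shells, we construct such a coupling for which the system is approximately controllable but is null controllable at no time.
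\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Presentation of the problem}

Let $\partial_ty+\A y=\mathcal Bv$ be a linear parabolic control system. Its approximate controllability can be read on the eigenfunctions of $\A^*$: none of them may be annihilated by $\mathcal B^*$. This is the Fattorini--Hautus test (see \cite{BO}). Null controllability is a quantitative property, and it may fail or require a minimal time although the test is passed. For distributed controls this is known to happen when the coupling terms are supported away from the control domain \cite{ABGT,Du,Dp}. We ask whether it can happen when they act inside it. The answer depends on the shape of the domain.

\subsection{The cascade system and the results}

A \emph{smooth domain} is a bounded connected open set $\Omega\subset\R^d$ with $C^\infty$ boundary. Given an open set $\omega\subset\Omega$ and real coefficients $p\in W^{1,\infty}(\Omega)^d$, $q\in L^\infty(\Omega)$, our system is
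\begin{equation}\label{sys}
\left\{\begin{aligned}
&\partial_ty_1-\Delta y_1=\mathbf 1_\omega v&&\text{in }(0,T)\times\Omega,\\
&\partial_ty_2-\Delta y_2+p\cdot\nabla y_1+qy_1=0&&\text{in }(0,T)\times\Omega,\\
&y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y^0\in L^2(\Omega)^2,
\end{aligned}\right.
\end{equation}
with $v\in L^2((0,T)\times\Omega)$. It is \emph{approximately controllable} at time $T$ if the reachable states $y(T)$ are dense for each $y^0$, and \emph{null controllable} at time $T$ if $y(T)=0$ can be achieved for each $y^0$. We assume that
\begin{equation}\tag{C}\label{C}
\text{there is a ball in $\omega$ on which $p,q$ are $C^\infty$ and $(p,q)\not\equiv0$.}
\end{equation}

If $p=0$ on this ball, the system is null controllable at any time \cite{GT}. For $p\ne0$ several sufficient conditions are known: a special structure of the coupling \cite{Gu}, constant coefficients \cite{DL1}, a control domain that reaches a part of $\partial\Omega$ where $p$ is transversal \cite{BCGT}, or a differential condition on the coefficients \cite{DL2}. Duprez and Lissy \cite{DL2} also found uncontrollable examples, with a potential in the second equation. They left open the question of a necessary and sufficient condition \cite[Remark 2]{DL2}.

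Our starting point is the work of Dupouy \cite{Dp}. It was stated in \cite[Theorem 1.1]{Du} that for $d=1$ the system is null controllable whenever the coupling meets $\omega$. Dupouy disproved this by fitting $p$ to one eigenfunction. She also observed that, if $q=0$ and $p$ has no zero in $\overline\omega$, at most one eigenvalue can fail the test. This suggests a corrected statement, which makes sense in every dimension.

To formulate it, put $Qu=\dv(pu)-qu$ and write the adjoint system forward in time, for $\xi=(w,u)$:
\begin{equation}\label{adj}
\partial_tw-\Delta w=Qu,\qquad \partial_tu-\Delta u=0,\qquad w=u=0\ \text{ on }\partial\Omega .
\end{equation}
Let $\NN$ be the space of data $\xi(0)\in L^2(\Omega)^2$ for which $w=0$ in $(0,\infty)\times\omega$.

\begin{definition}
A domain $\Omega$ has \emph{property} (F) if, for \emph{all} $\omega,p,q$ satisfying \eqref{C}:
\begin{itemize}
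\item the space $\NN$ is finite dimensional;
\item for every $T>0$, the data $y^0$ that can be driven to $0$ at time $T$ are exactly those of $\NN^\perp$.
\end{itemize}
\end{definition}

On such a domain and under \eqref{C}, null controllability at one time, null controllability at all times and approximate controllability are equivalent. They hold if and only if, for all $\lambda\in\C$ and $w,u\in H^1_0(\Omega)$,
\begin{equation}\label{FH}
-\Delta u=\lambda u,\quad -\Delta w-\lambda w=Qu,\quad w=0\text{ in }\omega\quad\Longrightarrow\quad w=u=0 .
\end{equation}

\begin{theorem}\label{th:2}
Every bounded interval has property \textup{(F)}. For a smooth domain $\Omega\subset\R^2$, the following are equivalent:
\begin{enumerate}
\item $\Omega$ has property \textup{(F)};
\item for all $\omega,p,q$ satisfying \eqref{C}, approximate controllability implies null controllability at some time;
\item $\Omega$ is neither a disc nor an annulus bounded by two concentric circles.
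\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:d}
For each $d\ge3$ there are an integer $N$ and a nonzero polynomial $H$ with rational coefficients, depending only on $d$, with the following property. Let $\Omega\subset\R^d$ be a smooth domain. Suppose that near one of its points, in some orthonormal coordinates, $\partial\Omega$ is a graph $x_d=\gamma(x')$, and that at this point
\begin{equation}\label{gen}
H\big((\partial^\alpha\gamma)_{1\le|\alpha|\le N}\big)\ne0 .
\end{equation}
Then $\Omega$ has property \textup{(F)}.
\end{theorem}

Condition \eqref{gen} is stable under $C^N$-small perturbations of the boundary. It can be achieved by a $C^\infty$-small perturbation near any prescribed boundary point. It holds, for instance, if the derivatives of $\gamma$ at one point are algebraically independent over $\Q$. The domain is fixed \emph{before} the coupling, so couplings built from its eigenfunctions, as in \cite{Dp}, are covered.

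\begin{theorem}\label{th:neg}
Let $d\ge2$ and let $\Omega$ be a ball or a shell $\{R_0<|x|<R\}$, $R_0>0$. There are $\omega,p,q$ satisfying \eqref{C} for which \eqref{sys} is approximately controllable and is null controllable at no time.
\end{theorem}

\begin{remark}
The test \eqref{FH} cannot be omitted on any smooth domain. If $\phi$ is a real Dirichlet eigenfunction, $p=(\phi,0,\dots,0)$ and $q=2\partial_1\phi$, then $Q\phi=0$ and $(0,\phi)\in\NN$. For $d\ge3$ we do not compute $H$, and we do not classify the domains without property (F). They include every domain invariant under a one-parameter group of rotations, as one sees by taking for $Q$ the generator of the group.
\end{remark}

The main difficulty is that infinitely many independent local solutions of the heat equation may satisfy $Qu=0$ in $\omega$. Only the boundary condition can exclude them, and the identity $Qu=0$ does not propagate to the boundary because $Q$ is arbitrary outside $\omega$. We therefore replace it by a \emph{nonlinear} polynomial differential identity, which does propagate and which contradicts the Dirichlet condition.

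Section \ref{s:tools} collects the tools. Section \ref{s:alg} constructs the nonlinear identity. Section \ref{s:null} turns it into a spectral inequality and proves the three theorems.

\section{The adjoint operator and main tools}\label{s:tools}

We write $\|\cdot\|$ for $L^2(\Omega)$ norms and $\nu$ for the outer normal. The constants $C,c>0$ may change from line to line. Let $E_k$ be the span of the Dirichlet eigenfunctions of $-\Delta$ with eigenvalue at most $k^2$, and $\Pi_k$ the orthogonal projection onto $E_k$.

\subsection{Unobservable states}

The operator $\A^*(w,u)=(-\Delta w-Qu,-\Delta u)$ is a lower order perturbation of the Dirichlet Laplacian. The semigroup $S(t)=e^{-t\A^*}$, which solves \eqref{adj}, is therefore analytic and compact. The space $\NN$ is closed and invariant. By analyticity, $\xi(0)\in\NN$ as soon as $w=0$ in $(0,T)\times\omega$ for one $T>0$.

We use the standard duality. Approximate controllability is equivalent to $\NN=\{0\}$, and also to \eqref{FH}. A datum $y^0$ can be driven to $0$ at time $T$ if and only if $|(y^0,\xi(T))|\le C\|w\|_{L^2((0,T)\times\omega)}$ for all solutions of \eqref{adj}. The system is null controllable at time $T$ if and only if $\|\xi(T)\|\le C\|w\|_{L^2((0,T)\times\omega)}$ for all of them.

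The next lemma is an instance of the compactness--uniqueness method; see \cite{FLZ} and, for a general form, \cite{Ol}.

\begin{lemma}\label{l:cu}
Suppose that there is $k_0$ such that, for every $T>0$, the solutions of \eqref{adj} satisfy
\begin{equation}\label{relax}
\|\xi(T)\|\le C_T\,\mathcal O_T,\qquad \mathcal O_T:=\|w\|_{L^2((0,T)\times\omega)}+\|\Pi_{k_0}u(0)\| .
\end{equation}
Then $\dim\NN<\infty$, and for every $T>0$ the data that can be driven to $0$ at time $T$ form $\NN^\perp$.
\end{lemma}

\begin{proof}
By \eqref{relax} for all $T$, the map $\xi(0)\mapsto\Pi_{k_0}u(0)$ is injective on $\NN$. Thus $\dim\NN<\infty$ and $S(T)\NN=\NN$. By duality, controllable data lie in $\NN^\perp$, and the converse follows from
\[
\dist(\xi(T),\NN)\le C\|w\|_{L^2((0,T)\times\omega)} .
\]
If this inequality fails, then after subtracting solutions in $\NN$ we find solutions $\xi_n$ with $\xi_n(T)\perp\NN$, $\|\xi_n(T)\|=1$ and $w_n\to0$ in $L^2((0,T)\times\omega)$. We have $\|\Pi_{k_0}u_n(0)\|\le e^{k_0^2T}$, so $\xi_n(T/2)$ is bounded by \eqref{relax}. A subsequence converges weakly to some $\zeta$, and $\zeta\in\NN$. By compactness $\xi_n(T)\to S(T/2)\zeta\in\NN$ in norm, a contradiction.
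\end{proof}

\begin{lemma}\label{l:qm}
Let $\zeta_n\ne0$ be elements of the domain of $\A^*$ whose first components vanish in $\omega$. If $\|(\A^*-\mu_n)\zeta_n\|\le Ce^{-n\mu_n}\|\zeta_n\|$ with $\mu_n\to+\infty$, then \eqref{sys} is null controllable at no time.
\end{lemma}

\begin{proof}
Duhamel's formula gives $\|S(t)\zeta_n-e^{-\mu_nt}\zeta_n\|\le C_Te^{-n\mu_n}\|\zeta_n\|$ for $t\le T$. Observability at time $T$ would give $e^{-\mu_nT}\le C_Te^{-n\mu_n}$, which is false for large $n$.
\end{proof}

\subsection{Useful tools}

Let $\Omega$ be a smooth domain. Elliptic regularity gives $\|f\|_{C^r(\overline\Omega)}\le k^{C_r}\|f\|$ for $f\in E_k$ and $k\ge2$. We also use the following classical results.

\begin{itemize}
\item \emph{Spectral inequality and observability} \cite{LR,LZ,FI,Mi}. For a nonempty open set $\omega'\subset\Omega$,
\begin{equation}\label{LR}
\|f\|\le Ce^{Ck}\|f\|_{L^2(\omega')}\quad(f\in E_k),\qquad
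\|e^{\tau\Delta}f\|\le Ce^{C/\tau}\|e^{t\Delta}f\|_{L^2((0,\tau)\times\omega')}\quad(f\in L^2).
\end{equation}

\item \emph{Carleman estimate at the boundary} \cite{LR}. Let $X_1$ be a boundary point of a smooth open set $O$, let $\psi$ be smooth with $\partial_\nu\psi(X_1)\ne0$, and let $\varphi=e^{\beta\psi}$ with $\beta$ large. For large $\tau$ and all $g\in C^\infty(\overline O)$ vanishing on $\partial O$ and supported in a fixed small neighbourhood of $X_1$,
\begin{equation}\label{carl}
\tau^3\|e^{\tau\varphi}g\|^2_{L^2(O)}\le C\|e^{\tau\varphi}\Delta g\|^2_{L^2(O)}+C\tau\|e^{\tau\varphi}\partial_\nu g\|^2_{L^2(\partial O)} .
\end{equation}

\item \emph{Two-constants theorem.} Let $O\subset\C^n$ be open and connected, $B\subset O\cap\R^n$ a real ball and $O'\Subset O$. There is $\sigma\in(0,1)$ such that every bounded holomorphic function $F$ on $O$ satisfies
\begin{equation}\label{two}
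\sup_{O'}|F|\le\big(\sup_B|F|\big)^\sigma\big(\sup_O|F|\big)^{1-\sigma}.
\end{equation}
\end{itemize}

\section{Solutions annihilated by the coupling}\label{s:alg}

\subsection{A substitute for algebraic solvability}

The method of algebraic solvability \cite{CL,DL1,DL2} amounts here to finding an identity $1=\sum_jR_jQ\Delta^j$ in a part of $\omega$. No such identity exists where $Q$ annihilates an eigenfunction. The next proposition replaces it. We write $j^Nf(x)$ for the list of derivatives of order at most $N$ of $f$ at $x$.

\begin{proposition}\label{p:alg}
Let $\Omega$ be a bounded interval, a smooth planar domain other than a disc or an annulus, or a smooth domain satisfying \eqref{gen} with the polynomial $H$ of Lemma \ref{l:PH}. Assume \eqref{C}. There are a ball $B\Subset\omega$ with $Q$ smooth near $\overline B$, a nonempty open part $\Gamma$ of $\partial\Omega$, a differential operator $Q'$, and a polynomial $P(x,j^Nf)$, homogeneous of degree $n_0\ge1$ in $j^Nf$, such that:
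\begin{enumerate}
\item[(a)] $Q'\Delta^\mu+\sum_{j<\mu}a_jQ'\Delta^j=\sum_{j\le\mu'}R_jQ\Delta^j$ on $\overline B$ for some $\mu,\mu'\ge0$, where the functions $a_j$ and the coefficients of the differential operators $Q',R_j$ are smooth on $\overline B$;
\item[(b)] $|P(x,j^Nf(x))|\le C|j^Nf(x)|^{n_0-1}\,|j^N(Q'f)(x)|$ for $x\in\overline B$ and all smooth $f$;
\item[(c)] $|P(x,j^Nf(x))|\ge c\,|\partial_\nu f(x)|^{n_0}$ for $x\in\Gamma$ and all $f\in C^\infty(\overline\Omega)$ vanishing on $\partial\Omega$.
\end{enumerate}
\end{proposition}

The proof occupies the rest of this section. Take a ball in $\omega$ on which $Q$ is smooth and nowhere zero. The field $\Q(i)$ and all derivatives of the coefficients of $Q$ generate a countable ring of functions on this ball. By Baire's theorem, some point $x_0$ lies on the boundary of none of their zero sets. Each of these functions is then either nonzero at $x_0$ or zero near $x_0$. Their quotients, with denominators nonzero at $x_0$, form a countable \emph{field} $K$ of smooth germs at $x_0$, stable under differentiation. Any finite set of identities in $K$ holds pointwise on a small ball $B$ centred at $x_0$.

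Let $D=K[\partial_1,\dots,\partial_d]$ be the ring of differential operators over $K$, and $D_n$ the operators of order at most $n$. On the left $D$-module $D/\sum_{j\ge0}DQ\Delta^j$, right multiplication by $\Delta$ is a $D$-linear map, which we call $z$. The $K[z]$-torsion is a $D$-submodule, because $\pi h=0$ with $\pi\in K[z]$ implies $\pi^2\partial_lh=0$. We set
\[
M=\Big(D\Big/\sum_{j\ge0}DQ\Delta^j\Big)\Big/\big(K[z]\text{-torsion}\big).
\]
By construction, \emph{every $Q'\in D$ whose class in $M$ is zero satisfies} (a).

If $M=0$, take $Q'=1$ and $P=\nu(x_1)\cdot\nabla f$ for some $x_1\in\partial\Omega$, with $\Gamma$ a small neighbourhood of $x_1$. The proposition follows.

From now on $M\ne0$. Since $M$ is torsion free over $K[z]$, we have $\dim_KM=\infty$. Moreover $p\ne0$ in $K^d$, since otherwise $Q$ would be invertible in $D$. Finally $d\ge2$, since $\dim_KD/DQ\le1$ when $d=1$.

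\subsection{The planar case}

Let $d=2$ and, say, $p_1\ne0$. Then $D=DQ+K[\partial_2]$, so every proper quotient of $D/DQ$ has finite dimension over $K$. Hence $M=D/DQ$, and $Q\Delta\in DQ$. Thus $\Delta$ preserves the local solutions of $Qf=0$; in the language of \cite{BC}, $Q$ is a nonclassical symmetry. We determine these operators.

Near $x_0$ choose real functions $g>0$ and $r$ with $Qg=0$, $p\cdot\nabla r=0$ and $\nabla r\ne0$. The solutions of $Qf=0$ are the functions $gF(r)$. Taking $F=1,r,r^2$, we see that
\[
\Delta g/g,\qquad \Delta r+2\nabla\log g\cdot\nabla r,\qquad|\nabla r|^2
\]
are functions of $r$. After a change of parameter, $r(x_0)=0$ and $|\nabla r|=1$. Let $s$ be the arclength and $\kappa(s)$ the curvature of the curve $\{r=0\}$. The metric is $dr^2+\ell^2ds^2$ with $\ell=1+r\kappa(s)$, and the second function above is $\partial_r\log(\ell g^2)$. Multiplying $g$ by a function of $r$, we may therefore assume that $g=\ell^{-1/2}h(s)$. Then
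\[
\frac{\Delta g}{g}=\frac{\kappa^2/4+h''/h}{\ell^2}-\frac{r\,(2\kappa'h'/h+\kappa''/2)}{\ell^3}+\frac{5r^2\kappa'^2}{4\ell^4}.
\]
This rational function of $r$ does not depend on $s$. It has a pole at $-1/\kappa(s)$ whenever $\kappa(s)\kappa'(s)\ne0$. As it has finitely many poles, $\kappa$ is constant.

So $(r,s)$ are, up to affine changes of each variable, Cartesian coordinates or polar coordinates with some centre $o$. In the first case let $Y=\partial_s$ and $Z=\partial_r$. In the second let $Y$ be the rotation field about $o$ and $Z=(x-o)\cdot\nabla$. These are commuting orthogonal polynomial fields on $\R^2$. Near $x_0$, $Q$ is a nonvanishing multiple of $Q'=Y-b$, where $b=Yh/h$ satisfies $Zb=0$. This gives (a) with $\mu=0$. The polynomial
\[
P=f\,ZYf-(Yf)(Zf),\qquad\text{which equals}\quad f\,ZQ'f-(Q'f)(Zf)\ \text{ near }x_0,
\]
satisfies (b). If $f=0$ on $\partial\Omega$, then $P=-(Y\cdot\nu)(Z\cdot\nu)(\partial_\nu f)^2$ there. Hence (c) holds unless $(Y\cdot\nu)(Z\cdot\nu)\equiv0$ on $\partial\Omega$.

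Suppose that this product vanishes identically. Take a component of $\partial\Omega$ and remove $o$ if it lies on it. What remains is connected, and is the disjoint union of the relatively closed sets $\{Y\cdot\nu=0\}$ and $\{Z\cdot\nu=0\}$. It therefore lies in one integral curve of $Y$ or of $Z$. A simple closed curve does not lie in a line, so the component is a circle centred at $o$. Then $\Omega$ is a disc or an annulus, which is excluded. This proves Proposition \ref{p:alg} for $d=2$.

\subsection{Dimension three and higher}

Here we replace classification by a count of Taylor coefficients, in the spirit of Kolchin's dimension polynomials \cite{Ko}. We show that the relevant operators $Q'$ have only $O(N^{d-2})$ free coefficients up to order $N$, whereas a hypersurface has about $N^{d-1}/(d-1)!$.

Let $J^n=\C[x]/(x_1,\dots,x_d)^{n+1}$, with the derivatives at $0$ as coordinates. Put $\partial_0=1$ and $m=\binom{d+2}2$. The first two steps depend only on $d$, and the sets $X_n^\rho$, $\mathcal G$, $\mathcal Z$ built there are defined over $\Q$.

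\subsubsection{A universal overdetermined system}

Consider polynomials over $\Q$ in constants $\lambda_1,\dots,\lambda_m$ and in the derivatives $U_{i\alpha}=\partial^\alpha U_i$ of unknowns $U_1,\dots,U_m$. For such a polynomial $F$, of order at most $n$, define
\begin{align*}
\sigma_nF(\eta)&=\Big(\sum_{|\alpha|=n}\frac{\partial F}{\partial U_{i\alpha}}\,\eta^\alpha\Big)_{1\le i\le m},\\
\mathcal TF&=\sum_{i,\alpha}\lambda_iU_{i\alpha}\frac{\partial F}{\partial U_{i\alpha}}+\sum_{i,\alpha,j,\beta}\frac{\partial^2F}{\partial U_{i\alpha}\partial U_{j\beta}}\,\nabla U_{i\alpha}\cdot\nabla U_{j\beta}.
\end{align*}
By the chain rule, $\mathcal TF=\Delta F$ on solutions of $\Delta U_i=\lambda_iU_i$. The order of $\mathcal TF$ is at most $n+1$. Only the second sum contains derivatives of order $n+1$, and differentiating it gives
\[
\sigma_{n+1}(\mathcal TF)(\eta)=2(\eta\cdot\nabla)\,\sigma_nF(\eta),
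\]
where $\nabla$ is the total derivative.

Fix $1\le\rho\le d$, and let $W$ range over the minors of size $\rho+1$ of the matrix $(\partial_aU_i)_{0\le a\le d,\,1\le i\le m}$. Consider the equations
\begin{equation}\label{univ}
\Delta U_i=\lambda_iU_i\quad(1\le i\le m),\qquad \mathcal T^jW=0\quad(0\le j\le m),
\end{equation}
to which we assign the orders $2$ and $j+1$. Let $\Sigma(\eta)$ be the matrix with $m$ columns whose rows are
\[
\sigma_{j+1}(\mathcal T^jW)(\eta)=(2\eta\cdot\nabla)^j\sigma_1W(\eta),\qquad 0\le j\le m .
\]
For $n\ge m+1$, let $X_n^\rho\subset\C^m\times(J^n)^m$ be the set of $(\lambda,U)$ such that:
\begin{itemize}
\item the equations \eqref{univ} and their derivatives, up to total order $n$, hold at $0$;
\item some $m\times m$ minor of $\Sigma(\eta)$ at $0$ is not divisible by $\eta\cdot\eta=\sum\eta_l^2$.
\end{itemize}
This set is locally closed for the Zariski topology.

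\begin{lemma}\label{l:dim}
We have $\dim X_n^\rho\le Cn^{d-2}$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $n\ge m+2$. The equations of total order $n$ are affine in the derivatives of order $n$. Two points in one fibre of $X_n^\rho\to X_{n-1}^\rho$ thus differ by a vector $h=(h_i)$ of homogeneous polynomials of degree $n$ with $\Delta h_i=0$ and $\Sigma(\partial)h=0$, the coefficients of $\Sigma$ being frozen at $0$. By Cramer's rule, $\delta(\partial)h_i=0$ for a minor $\delta$ not divisible by $\eta\cdot\eta$. This minor is homogeneous of degree at most $m(m+1)$.

By duality, each $h_i$ lies in a space of the same dimension as the degree $n$ part of $\C[\eta]/(\eta\cdot\eta,\delta)$. Since $d\ge3$, the ring $\C[\eta]/(\eta\cdot\eta)$ is a domain. Its Hilbert function $\chi$ is eventually a polynomial of degree $d-2$. The fibre therefore has dimension at most $m(\chi(n)-\chi(n-\deg\delta))\le Cn^{d-3}$. Sum over $n$.
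\end{proof}

\subsubsection{Construction of the polynomials}

Let $I\subset\{0,\dots,d\}$, $l\in\{1,\dots,d\}\setminus I$, and $b=(b_a)_{a\in I}$ with $b_a\in J^{N-1}$. Put
\[
Q_b=\partial_l-\sum_{a\in I}b_a\partial_a:\ J^N\to J^{N-1},\qquad V(b)=\ker Q_b .
\]
On the monomials divisible by $x_l$, ordered by their degree in $x_l$, the map $Q_b$ is a triangular isomorphism onto $J^{N-1}$ with positive integer diagonal entries. Hence $V(b)$ has dimension $\binom{N+d-1}{d-1}$ and has a basis that is polynomial in $b$ over $\Q$. Moreover, locally uniformly in $b$,
\begin{equation}\label{distV}
\dist(f,V(b))\le C|Q_bf|\qquad(f\in J^N).
\end{equation}

Suppose that $|I|=\rho$. On the open part of $X_N^\rho$ where $\det(\partial_aU_i(0))_{a\in I,\,i\le\rho}\ne0$, the equations
\begin{equation}\label{cramer}
Q_bU_i=0\quad\text{in }J^{N-1},\qquad 1\le i\le\rho,
\end{equation}
determine $b$. They thus define a morphism $(\lambda,U)\mapsto V(b)$ into a Grassmannian. Let $\mathcal G$ be the Zariski closure of the union of the images, over all $\rho,I,l$. By Lemma \ref{l:dim}, $\dim\mathcal G\le CN^{d-2}$. Since $\mathcal G$ is projective, $\mathcal Z=\bigcup_{V\in\mathcal G}V$ is a closed algebraic cone in $J^N$. Every $V\in\mathcal G$ satisfies
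\begin{equation}\label{wr}
\det(\partial_ah_i)_{0\le a,i\le d}=0\ \text{ in }J^{N-1}\qquad\text{for all }h_0,\dots,h_d\in V,
\end{equation}
because this condition is closed and holds for each $V(b)$.

Call $f\in J^N$ \emph{regular} if $f(0)=0$ and $\partial_df(0)\ne0$. The equation $f(x',\gamma(x'))=0$ with $\gamma(0)=0$ then determines the $N$-jet $\gamma_f$ of $\gamma$.

\begin{lemma}\label{l:PH}
For some $N$ depending only on $d$, there are polynomials $H\ne0$ and $P$ with rational coefficients such that $P$ is homogeneous of degree $n_0\ge1$ on $J^N$, vanishes on $\mathcal Z$, and satisfies
\[
P(f)=(\partial_df(0))^{n_0}H(\gamma_f)\qquad\text{for every regular }f\in J^N .
\]
\end{lemma}

\begin{proof}
Let $V\in\mathcal G$ and let $f\in V$ be regular. Represent jets by polynomials, let $\gamma$ be the formal solution of $f(x',\gamma)=0$, and write $\tilde h(x')=h(x',\gamma(x'))$. Let $\widetilde V$ be the space of $N$-jets of the $\tilde h$, $h\in V$. The differential of $f\mapsto\gamma_f$ is $h\mapsto-\tilde h/\widetilde{\partial_df}$. Along the regular elements of $V$, its rank is thus at most $\dim\widetilde V$.

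Order the monomials in $x'$ by degree and then lexicographically, and call the smallest exponent of a series its initial exponent. Then $\dim\widetilde V$ is the number of initial exponents occurring in $\widetilde V$. We claim that those of degree at most $n=\lfloor N/d\rfloor$ lie in an affine hyperplane of $\R^{d-1}$.

If not, choose $h_1,\dots,h_d\in V$ such that the $\tilde h_i$ have affinely independent initial exponents $\alpha_i$ with $|\alpha_i|\le n$. Take $h_0=f$ in \eqref{wr} and restrict to the graph of $\gamma$. After row operations the determinant becomes $\pm\widetilde{\partial_df}\cdot W'$, where
\[
W'=\det(\partial_a\tilde h_i)_{0\le a\le d-1,\ 1\le i\le d}.
\]
So $W'$ vanishes to order at least $N$. But the coefficient of $x'^{\,\alpha_1+\dots+\alpha_d}$ in $x_1\cdots x_{d-1}W'$ is a nonzero multiple of $\det(1,\alpha_i)_i\ne0$. Hence $W'$ has order at most $dn-(d-1)<N$. This contradiction proves the claim.

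An affine hyperplane contains at most $(n+1)^{d-2}$ exponents of degree at most $n$. In characteristic zero, the dimension of the image of a morphism on a smooth variety is the maximal rank of its differential. Letting $V$ vary, we find that the constructible set $\{\gamma_f: f\in\mathcal Z\text{ regular}\}$ has dimension at most
\[
\binom{N+d-1}{d-1}-\binom{n+d-1}{d-1}+(n+1)^{d-2}+\dim\mathcal G .
\]
For large $N$ this is less than $\binom{N+d-1}{d-1}-1$, the dimension of the space of all jets $\gamma$. Fix such an $N$. A nonzero polynomial $H_0$ with rational coefficients then vanishes on this set.

The coordinates of $\gamma_f$ are polynomials in the ratios $\partial^\alpha f(0)/\partial_df(0)$, $\alpha\ne0$. For large $a$, the function $F(f)=(\partial_df(0))^aH_0(\gamma_f)$ is therefore a homogeneous polynomial of degree $a$, divisible by $\partial_df(0)$. It vanishes on $\mathcal Z\cap\{f(0)=0\}$. By the Nullstellensatz, $F^j=P+f(0)R$ for some $j\ge1$ and some polynomials $P,R$ with $P=0$ on $\mathcal Z$. Since $\mathcal Z$ is a cone defined over $\Q$, we may take $P$ homogeneous of degree $n_0=aj$ with rational coefficients. Set $H=H_0^j$.
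\end{proof}

\subsubsection{Back to the coupling operator}

Let $M_n$ be the image of $D_n$ in $M$, and let $\rho=\dim_KM_1$. The class of $1$ is nonzero and that of $Q$ is zero, so $1\le\rho\le d$. Choose $I\ni0$ such that the classes of $\partial_a$, $a\in I$, form a basis of $M_1$, and choose $l\notin I$. There are $b_a\in K$ such that
\[
Q'=\partial_l-\sum_{a\in I}b_a\partial_a
\]
has zero class in $M$. Thus (a) holds. We show that the Taylor coefficients of $Q'$ come from a point of $X_N^\rho$.

\medskip\noindent\emph{Step 1: formal eigenfunctions.}
The module $M$ embeds in $\widehat M=K(z)\otimes_{K[z]}M$. With $\partial_1z=\dots=\partial_dz=0$, the Leibniz rule extends $\partial_1,\dots,\partial_d$ to commuting derivations of the symmetric algebra of $\widehat M$ over $K(z)$. The $m$-th tensor power over $K$ of this algebra is a localization of a polynomial ring over $K$. Its fraction field $L$ is a countable differential field containing $K$.

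Let $u_i,\lambda_i\in L$ be the images of the class of $1$ and of $z$ in the $i$-th factor. The $\lambda_i$ are constants, and
\[
\Delta u_i=\lambda_iu_i,\qquad Qu_i=Q'u_i=0 .
\]
If $A_1,\dots,A_n\in D$, $n\le m$, have $K$-independent classes in $M$, then $\det(A_ju_i)_{i,j\le n}\ne0$, since this is the antisymmetrized tensor product of independent vectors. As $m=\dim_KD_2$, every operator $Z$ of order at most $2$ with coefficients in $L$ satisfies
\begin{equation}\label{sep}
Zu_1=\dots=Zu_m=0\iff\text{the class of $Z$ in $L\otimes_KM$ is zero}.
\end{equation}
In particular the matrix $\mathbf U=(\partial_au_i)_{0\le a\le d,\,i\le m}$ has rank $\rho$, so $(\lambda,u)$ solves \eqref{univ}. The minor of $\mathbf U$ with rows $I$ and columns $1,\dots,\rho$ is nonzero.

\medskip\noindent\emph{Step 2: there is $\theta\in\Q(i)^d$ such that $\theta\cdot\theta=0$, $p\cdot\theta\ne0$, and $\partial_\theta=\theta\cdot\nabla$ is injective on $L\otimes_KM$.}
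The graded module $G=\bigoplus M_n/M_{n-1}$ is cyclic over the ring of symbols $K[\zeta_1,\dots,\zeta_d]$. It has finitely many associated primes. Each of them other than $(\zeta_1,\dots,\zeta_d)$ contains only a proper subspace of the linear forms. Consider the vectors
\[
\theta=\big(1-|t|^2,\ i(1+|t|^2),\ 2t\big),\qquad t\in\Q^{d-2}.
\]
They satisfy $\theta\cdot\theta=0$, and their components are linearly independent polynomials in $t$. We can therefore choose $t$ such that $p\cdot\theta\ne0$ and $\theta\cdot\zeta$ lies in none of those other primes.

The kernel of multiplication by $\theta\cdot\zeta$ on $G$ then has no associated prime but $(\zeta_1,\dots,\zeta_d)$. So it vanishes in all degrees above some $n_1$, and this persists after extension of scalars to $L$. Looking at leading terms, we see that the kernel of $\partial_\theta$ in $L\otimes_KM$ lies in the finite dimensional $L$-space $L\otimes_KM_{n_1}$. This kernel is stable under $z$, so it consists of $L[z]$-torsion elements. But $M$ is torsion free, hence flat, over $K[z]$. Therefore $L\otimes_KM$ is torsion free over $L[z]$, and the kernel is zero.

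\medskip\noindent\emph{Step 3: at $(\lambda,u)$, the matrix $\Sigma(\theta)$ has rank $m$.}
The $L$-spans of the rows $\partial_\theta^j\sigma_1W(\theta)$, $j\le n$, increase with $n$ and are stationary once two consecutive ones agree. Hence the row space of $\Sigma(\theta)$ is stable under $\partial_\theta$, and so is its kernel in $L^m$.

Suppose that this kernel is nonzero, and let $h$ be a vector of its reduced echelon basis. The vector $\partial_\theta h$ belongs to the kernel and has zero pivot coordinates, so $\partial_\theta h=0$. Let $\hat\theta$ be the column $(0,\theta)$. A minor is affine along a perturbation of rank one, so
\[
W(\mathbf U+\hat\theta h^{\mathsf T})=W(\mathbf U)+\sigma_1W(\theta)\cdot h=0\quad\text{for every }W .
\]
Thus $\mathbf U+\hat\theta h^{\mathsf T}$ has rank at most $\rho$. The column $\hat\theta$ is not in the column space of $\mathbf U$, because $Qu_i=0$ and $p\cdot\theta\ne0$. Consequently $h$ is in the row space of $\mathbf U$: we have $h_i=Zu_i$ for an operator $Z$ of order at most $1$ over $L$.

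Now $(\partial_\theta\circ Z)u_i=0$ for all $i$. By \eqref{sep} and Step 2, the class of $Z$ is zero. Hence $h=0$, a contradiction.

\medskip\noindent\emph{Step 4: end of the proof of Proposition \ref{p:alg}.}
As $L$ is countable, there is a field embedding $\iota:L\to\C$. Consider the Taylor map $g\mapsto\sum_\alpha\iota(\partial^\alpha g)x^\alpha/\alpha!$, a ring homomorphism that commutes with derivatives. By Steps 1 and 3, it sends $(\lambda,u)$ to a point of $X_N^\rho$. The solution of \eqref{cramer} at this point is the image of $(b_a)$. So $P$ vanishes on the corresponding space $V(b)$.

The vanishing of $P$ on $V(b)$ is a finite set of polynomial equations over $\Q$ in the derivatives of the $b_a$. Since $\iota$ is injective, these equations hold in $K$. They thus hold at every point of a small closed ball $\overline B$ centred at $x_0$. In other words, $P$ vanishes on $V(j^{N-1}b(x))$ for each $x\in\overline B$. Homogeneity and \eqref{distV} give (b).

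We may carry out the whole construction in the coordinates of Theorem \ref{th:d}. Let $\Gamma$ be a small neighbourhood of the point in \eqref{gen}, and let $f=0$ on $\partial\Omega$. On $\Gamma$ we have $|\partial_df|\ge c|\partial_\nu f|$. Where $\partial_df\ne0$, Lemma \ref{l:PH} gives $P(j^Nf)=(\partial_df)^{n_0}H((\partial^\alpha\gamma)_\alpha)$. This proves (c). \qed

\section{Null controllability}\label{s:null}

In Sections \ref{s:spec} and \ref{s:back} we keep the assumptions and notation of Proposition \ref{p:alg}.

\subsection{Two spectral inequalities}\label{s:spec}

As in the classical proof of \eqref{LR}, we attach to $f\in E_k$ the function
\[
U_f(s,\cdot)=\cosh\big(s\sqrt{-\Delta}\big)f .
\]
It is harmonic in $\R\times\Omega$ and vanishes on $\R\times\partial\Omega$. For $|s|\le3$ and $k\ge2$, its derivatives of any fixed order are bounded by $e^{Ck}\|f\|$.

\begin{proposition}\label{p:nl}
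For all large $k$ and all $f\in E_k$ with $\|f\|=1$,
\[
\max_{|s|\le1,\ x\in\overline B}\big|P\big(x,j_x^NU_f(s,x)\big)\big|\ge e^{-k^{7/4}} .
\]
\end{proposition}

\begin{proof}
Write $U=U_f$, $X=(s,x)$ and $\mathcal C=(-3,3)\times\Omega$. No constant below depends on $k$ or $f$.

\medskip\noindent\emph{Step 1: a boundary point that dominates $U$.}
Fix $X_1=(0,x_1)$ with $x_1\in\Gamma$. Let $X_0$ be the centre of a small exterior ball that touches $\R\times\overline\Omega$ only at $X_1$. The weight $\varphi=e^{-\beta|X-X_0|^2}$ attains its maximum on $\overline{\mathcal C}$ only at $X_1$.

Let $\chi$ be a cutoff equal to $1$ near $X_1$, with support so small that \eqref{carl} applies to $\chi U$ and that its boundary part $\Gamma_1$ lies in $(-1,1)\times\Gamma$. For some $\varepsilon>0$ we have $\varphi\le\varphi(X_1)-2\varepsilon$ at the points of $\overline{\mathcal C}$ where $\chi\ne1$. Hence
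\[
\|e^{\tau\varphi}U\|_{L^2(\mathcal C)}\le C\max_{\Gamma_1}e^{\tau\varphi}|\partial_\nu U|+e^{Ck+\tau(\varphi(X_1)-2\varepsilon)} .
\]
On a small interior ball centred on $\{s=0\}$ we have $\varphi\ge\varphi(X_1)-\varepsilon$. By the mean value property and \eqref{LR}, the left side is thus at least $e^{-Ck+\tau(\varphi(X_1)-\varepsilon)}$. Taking $\tau$ to be a large fixed multiple of $k$, we absorb the last term.

Let the maximum be attained at $X_*=(s_*,x_*)$, and put $a=|\partial_\nu U(X_*)|$. Then $a\ge e^{-Ck}$. Since $\varphi$ is Lipschitz, we also get $\|e^{-Ck|X-X_*|}U\|_{L^2(\mathcal C)}\le Ca$. Interior and boundary elliptic estimates on balls of radius $1/k$ yield
\begin{equation}\label{dom}
|\partial^\alpha U(X)|\le C_\alpha\,k^{|\alpha|+(d+1)/2}\,e^{Ck|X-X_*|}\,a\qquad\text{on }[-2,2]\times\overline\Omega .
\end{equation}

Set $F(x)=P(x,j_x^NU(s_*,x))$ and $g(t)=a^{-n_0}F(x_*-t\nu(x_*))$. By (c) and \eqref{dom},
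\begin{equation}\label{g}
|g(0)|\ge c,\qquad |g^{(j)}(t)|\le C_jk^{A+j}\quad(0\le t\le1/k),
\end{equation}
where $A=n_0(N+(d+1)/2)$ does not depend on $j$. Suppose, for a contradiction, that $|F|\le e^{-k^{7/4}}$ on $B$.

\medskip\noindent\emph{Step 2: extension to a sector.}
Choose $R_1\le1$ such that every ball of radius $R\le R_1$ internally tangent to $\R\times\partial\Omega$ lies in $\R\times\Omega$. Let $h$ be harmonic and bounded by $1$ in such a ball, tangent at $X_*$. In its expansion in homogeneous harmonic polynomials about the centre, the term of degree $j$ is at most $C(1+j)^d$ on the ball. So $t\mapsto h(X_*-t\nu)$ extends holomorphically to $|t-R|<R$, and is bounded by $C$ for $|t-R|\le\frac{\sqrt3}2R$.

If $|\arg t|\le\pi/3$, the last inequality holds with $R=2|t|$. Applying this to the derivatives of $U$ and using \eqref{dom}, we extend $g$ holomorphically to the sector
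\[
\mathcal S=\{0<|t|<R_1/2,\ |\arg t|<\pi/3\},
\]
where $|g(t)|\le Ck^Ae^{C'k|t|}$. Since $\operatorname{Re}t\ge|t|/2$ there, $G(t)=g(t)e^{-2C'kt}/(Ck^A)$ is bounded by $1$ on $\mathcal S$.

\medskip\noindent\emph{Step 3: propagation of smallness.}
Fix a connected compact subset of $\Omega$ containing $\overline B$ and all points at distance at least $R_1/8$ from $\partial\Omega$. By Poisson's formula for $U$, the function $F$ is holomorphic and bounded by $e^{Ck}$ in a fixed complex neighbourhood of this set. From \eqref{two} and $a\ge e^{-Ck}$, we get $|G|\le e^{-ck^{7/4}}$ on the segment $[R_1/8,R_1/4]$ for large $k$.

The harmonic measure of this segment in the slit sector, seen from a small $t>0$, is at least $ct^{3/2}$. To see this, map $\mathcal S$ onto a half disc by $t\mapsto t^{3/2}$ and apply Hopf's lemma. As $\log|G|$ is subharmonic,
\[
|g(t)|\le Ck^A\exp\big(-ck^{7/4}t^{3/2}\big)\qquad(0<t\le1/k).
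\]

\medskip\noindent\emph{Step 4: reaching the boundary.}
Let $\delta=k^{-11/10}$, so that $k^{7/4}\delta^{3/2}=k^{1/10}$. Fix an integer $j>10A$. For large $k$ we have $j\delta\le1/k$, and \eqref{g} gives
\[
\Big|\sum_{i=0}^j(-1)^i\binom ji g(i\delta)\Big|\le\delta^j\sup_{[0,j\delta]}|g^{(j)}|\le C_jk^{A-j/10}.
\]
Therefore $|g(0)|\le C_jk^A\big(k^{-j/10}+e^{-ck^{1/10}}\big)$. For large $k$ this contradicts \eqref{g}.
\end{proof}

\begin{proposition}\label{p:lin}
There are $k_0$ and $r$ such that, for all large $k$ and all $f\in E_k$, with $n=\lceil k^{9/5}\rceil$,
\begin{equation}\label{lin}
\|f\|\le\max_{0\le j\le3n}\|Q\Delta^jf\|_{C^r(\overline B)}+C^n\|\Pi_{k_0}f\| .
\end{equation}
\end{proposition}

\begin{proof}
Let $r$ exceed by $N$ the orders of the $R_j$, and denote the maximum in \eqref{lin} by $\varepsilon$. Put $\beta_j=\|Q'\Delta^jf\|_{C^N(\overline B)}$. For $j<\mu$ we have $\beta_j\le k^C\|f\|$. For $j\le2n$ and $n\ge\mu'$, identity (a) applied to $\Delta^jf$ gives
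\[
\beta_{j+\mu}\le C(\beta_j+\dots+\beta_{j+\mu-1}+\varepsilon).
\]
By induction there is $C_0\ge1$, independent of $k$ and $f$, such that
\[
\beta_j\le C_0^{j+1}\big(k^C\|f\|+\varepsilon\big)\qquad(j\le2n).
\]

Choose $k_0^2=eC_0$, and suppose first that $\Pi_{k_0}f=0$. Then $h=\Delta^nf$ satisfies $\|h\|\ge(eC_0)^n\|f\|$. Expanding the hyperbolic cosine, we find for $|s|\le1$
\[
\|Q'U_h(s,\cdot)\|_{C^N(\overline B)}\le\sum_{j\le n}\frac{\beta_{n+j}}{(2j)!}+k^C\sum_{j>n}\frac{k^{2j}}{(2j)!}\|h\|\le CC_0^n\varepsilon+k^Ce^{-n}\|h\| .
\]
By Proposition \ref{p:nl} and (b), the left side is at least $e^{-2k^{7/4}}\|h\|$ for some such $s$. Since $9/5>7/4$, the last term can be absorbed for large $k$. We obtain $\|f\|\le Ce^{2k^{7/4}-n}\varepsilon\le\varepsilon$.

In general, apply this to $f-\Pi_{k_0}f$ and use $\|Q\Delta^j\Pi_{k_0}f\|_{C^r(\overline B)}\le Ck_0^{2j}\|\Pi_{k_0}f\|$.
\end{proof}

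\begin{remark}
In particular, an eigenfunction $\phi$ with $Q\phi=0$ in $\omega$ has eigenvalue at most $k_0^2$. Thus the analogue of the set $\tilde\Lambda$ of \cite{Dp} is finite on these domains.
\end{remark}

\subsection{Back to the control problem}\label{s:back}

We now prove \eqref{relax}, with $k_0$ given by Proposition \ref{p:lin}.

\begin{lemma}\label{l:step}
There is $C_1>0$ such that, for all small $\tau>0$, the solutions of \eqref{adj} satisfy
\[
\|\xi(\tau)\|\le\tau e^{C_1\tau^{-19}}\mathcal O_\tau+e^{-\tau^{-19}/8}\|\xi(0)\| .
\]
\end{lemma}

\begin{proof}
We may assume $\|\xi(0)\|=1$, so that $\mathcal O_\tau\le C$. Choose a ball $B_1\Subset\omega$ containing $\overline B$, with $Q$ smooth on $\overline{B_1}$. Let $\chi$ be a cutoff, obtained from a fixed one by scaling time, that is supported in $(\tau/4,3\tau/4)\times B_1$ and equal to $1$ on $[\tau/3,2\tau/3]\times\overline B$.

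As $Qu=(\partial_t-\Delta)w$, the norm of $\chi Qu$ in $H^{-2}(\R^{1+d})$ is at most $\tau^{-C}\mathcal O_\tau$. By parabolic smoothing, its norm in any fixed Sobolev space is at most $\tau^{-C}$. Interpolation and Sobolev embedding give
\[
\|Qu(t)\|_{C^r(\overline B)}\le\tau^{-C}\mathcal O_\tau^{1/2}\qquad(\tau/3\le t\le2\tau/3).
\]
The map $t\mapsto Qu(t)\in C^r(\overline B)$ is holomorphic and bounded by $\tau^{-C}$ for $|t-\tau/2|<\tau/4$. By \eqref{two}, after scaling, and Cauchy's estimates, there is a fixed $\sigma\in(0,1)$ such that
\[
\|Q\Delta^ju(\tau/2)\|_{C^r(\overline B)}\le\tau^{-C}j!\,(8/\tau)^j\,\mathcal O_\tau^\sigma\qquad(j\ge0).
\]
For the high frequencies, the spectral theorem gives
\[
\|Q\Delta^j(1-\Pi_k)u(\tau/2)\|_{C^r(\overline B)}\le C\sup_{\lambda>k^2}\lambda^{j+C}e^{-\tau\lambda/2}\le C\Big(\frac{4(j+C)}\tau\Big)^{j+C}e^{-\tau k^2/4}.
\]

Take $k=\tau^{-10}$, so that $n=\lceil\tau^{-18}\rceil$ and $\tau k^2=\tau^{-19}$. For $j\le3n$, the factors multiplying $\mathcal O_\tau^\sigma$ and $e^{-\tau k^2/4}$ are at most $\exp(C\tau^{-18}|\log\tau|)$. Applying \eqref{lin} to $\Pi_ku(\tau/2)$, we obtain
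\[
\|u(\tau/2)\|\le\exp\big(C\tau^{-18}|\log\tau|\big)\big(\mathcal O_\tau^\sigma+e^{-\tau^{-19}/4}\big).
\]

On $(\tau/2,\tau)$, the function $w$ is the sum of a free solution of the heat equation and of the solution with source $Qu$ and zero datum at $\tau/2$. By the energy estimate the latter has norm at most $C\|u(\tau/2)\|$. The second inequality in \eqref{LR}, applied to the former, gives
\[
\|\xi(\tau)\|\le Ce^{C/\tau}\big(\mathcal O_\tau+\|u(\tau/2)\|\big)\le\exp\big(C\tau^{-18}|\log\tau|\big)\big(\mathcal O_\tau^\sigma+e^{-\tau^{-19}/4}\big).
\]
Finally use $\mathcal O_\tau^\sigma\le\varepsilon+\varepsilon^{1-1/\sigma}\mathcal O_\tau$ with $\varepsilon=e^{-\tau^{-19}/4}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:2} and \ref{th:d}]
We use Miller's telescoping argument \cite{Mi}. Put $\Theta(\tau)=e^{-C_1\tau^{-19}}$, and define $\varrho\in(0,1)$ by $C_1\varrho^{-19}=C_1+1/8$. For small $T$ let $t_j=\varrho^jT$ and $\tau_j=t_j-t_{j+1}$. The quantity $\|\Pi_{k_0}u(t)\|$ is nonincreasing, so Lemma \ref{l:step} on $(t_{j+1},t_j)$ gives
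\[
\Theta(\tau_j)\|\xi(t_j)\|-\Theta(\tau_{j+1})\|\xi(t_{j+1})\|\le\tau_j\,\mathcal O_T .
\]
Summing over $j$, we get $\Theta(\tau_0)\|\xi(T)\|\le T\mathcal O_T$. This is \eqref{relax} for small $T$, and hence for all $T$.

By Lemma \ref{l:cu}, every domain in Proposition \ref{p:alg} has property (F). This proves Theorem \ref{th:d}, the statement on intervals, and the implication $3\Rightarrow1$ of Theorem \ref{th:2}. The implication $1\Rightarrow2$ is immediate, and $2\Rightarrow3$ follows from Theorem \ref{th:neg}, proved next.
\end{proof}

\subsection{Some particular domains}

On a ball, a coupling tangent to the spheres does not act on radial functions. For these modes the coupling may thus be supported away from $\omega$, and the one-dimensional mechanism of \cite{ABGT} reappears.

\begin{proof}[Proof of Theorem \ref{th:neg}]
Let the centre be $0$ and the outer radius $R$. Choose $0<r_1<r_2<R$ with $\{r_1\le|x|\le r_2\}\subset\Omega$, and let $\omega=\{r_2<|x|<R\}$. Take nonzero functions $\chi_{ij}\in C_c^\infty(\omega)$, $i<j$, with disjoint supports. With $(e_i)$ the canonical basis, set
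\[
p=\sum_{i<j}\chi_{ij}\,(x_ie_j-x_je_i),\qquad q=\dv p+q_0(|x|).
\]
Here $q_0$ belongs to the real Banach space $\mathcal X=\{q_0\in L^\infty(r_1,r_2):\int q_0=0\}$ and is extended by zero. Then \eqref{C} holds, and $Q=p\cdot\nabla-q_0$.

\medskip\noindent\emph{Choice of $q_0$.}
Let $\phi_k$ be the radial eigenfunctions, with eigenvalues $\mu_k\to\infty$. The function $\psi_k(r)=r^{(d-1)/2}\phi_k(r)$ solves
\[
-\psi_k''+\frac{(d-1)(d-3)}{4r^2}\psi_k=\mu_k\psi_k .
\]
We normalize it so that $\psi_k=\cos(\sqrt{\mu_k}\,r+\theta_k)+o(1)$ uniformly on $[r_1,r_2]$.

Define $I_k(q_0)=\int_{r_1}^{r_2}q_0\psi_k^2$. This functional is nonzero on $\mathcal X$, because $\psi_k^2$ is not constant. By the Riemann--Lebesgue lemma, $I_k(q_0)\to0$ for each $q_0\in\mathcal X$. Testing with $\cos(2\sqrt{\mu_k}\,r+2\theta_k)$ minus its mean shows that $\liminf\|I_k\|_{\mathcal X'}>0$. Hence $\dist(q_0,\ker I_k)\to0$ for each $q_0$. It follows that the open sets
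\[
\{I_k\ne0\}\quad(k\ge1),\qquad \bigcup_{k\ge n}\{|I_k|<e^{-n\mu_k}\}\quad(n\ge1)
\]
are all dense. By Baire's theorem we can choose $q_0$ in their intersection.

\medskip\noindent\emph{Approximate controllability.}
Let $(w,u)$ satisfy the left side of \eqref{FH}. Then $p\cdot\nabla u=0$ in $\omega$. By analyticity, $(x_i\partial_j-x_j\partial_i)u=0$ in $\Omega$ for all $i<j$, so $u$ is radial. If $u\ne0$, we may assume $u=\phi_k$. Then $(-\Delta-\mu_k)w=-q_0\phi_k$, which forces $I_k(q_0)=0$. This is excluded, so $u=0$. Then $w=0$ by analyticity.

\medskip\noindent\emph{Failure of null controllability.}
Put $\varepsilon_k=I_k(q_0)/\int_{r_1}^{r_2}\psi_k^2$. The radial function $(\varepsilon_k\mathbf 1_{(r_1,r_2)}-q_0)\phi_k$ is orthogonal to $\phi_k$. It therefore equals $(-\Delta-\mu_k)w_k$ for a radial $w_k\in H^2\cap H^1_0$.

In $\omega$, the function $w_k$ solves the homogeneous radial equation and vanishes at $r=R$, so it is a multiple of $\phi_k$. Subtracting this multiple, we get $w_k=0$ in $\omega$. The pair $\zeta=(w_k,\phi_k)$ satisfies $\|(\A^*-\mu_k)\zeta\|\le|\varepsilon_k|\,\|\zeta\|$. For each $n$ there is $k\ge n$ with $|\varepsilon_k|\le Ce^{-n\mu_k}$, and Lemma \ref{l:qm} applies.
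\end{proof}

\begin{example}
Theorem \ref{th:2} does not extend to domains with corners, even for analytic couplings and $\omega=\Omega$. Choose an irrational $\beta>1$ such that $|\sin k\pi\beta|\le e^{-k^3}$ for infinitely many integers $k\ge1$. Let
\[
\Omega=\big((0,2)\times(0,1)\big)\cup\big((0,1)\times(0,\beta)\big),\qquad p=(\sin\pi x_1,0),\qquad q=2\pi\cos\pi x_1 .
\]
Then $Q=\sin(\pi x_1)\partial_1-\pi\cos(\pi x_1)$. Let $\omega\subset\Omega$ be any nonempty open set.

By analyticity, an eigenfunction with $Qu=0$ in $\omega$ has the form $\sin(\pi x_1)F(x_2)$ in $\Omega$, where $F''$ is a constant multiple of $F$. The boundary condition gives $F(0)=F(1)=F(\beta)=0$, so $F=0$. Thus \eqref{FH} holds, and the system is approximately controllable.

Now take a smooth function $\chi$ with $\chi=0$ on $[0,1]$ and $\chi(\beta)=1$. The function
\[
u_k=\sin(\pi x_1)\big(\sin(k\pi x_2)-\sin(k\pi\beta)\chi(x_2)\big)
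\]
vanishes on $\partial\Omega$ and satisfies $Qu_k=0$ and $\|u_k\|\ge c$. Moreover $\|(\Delta+\pi^2(1+k^2))u_k\|\le Ck^2|\sin k\pi\beta|$. By Lemma \ref{l:qm}, applied to a subsequence of $(0,u_k)$, the system is null controllable at no time.
\end{example}

\end{document}
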